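# Distributed Semi-supervised Kernel Ridge Regression with Corrupted Processors and Private Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Lin and Zhou (2017) proved that distributed semi-supervised kernel ridge regression (DSKRR) attains the optimal rate $N^{-2r/(2r+s)}$ with $N$ labels, regularity $r$ and capacity exponent $s$. Their theorem needs every local processor to be honest and carries no privacy guarantee. We remove both limitations. If $k$ of the $m$ processors return arbitrary functions, $k\le m/4$, an average over processors selected with unlabeled data has error $O(N^{-2r/(2r+s)}+k/N)$. This is the minimax rate for all $0<r\le1/2$ and $0<s\le1$. For $1/2<r\le1$ we obtain a faster rate, which is minimax up to a logarithm in the corruption terms. We then make every local output differentially private with respect to both labeled and unlabeled records. For $2r+s\ge1$ the resulting rate is optimal among one-round private protocols, again up to a logarithm in the corruption terms. Given enough unlabeled data, the number of processors is unrestricted.

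**Keywords:** learning theory, distributed learning, kernel ridge regression, unlabeled data, Byzantine robustness, differential privacy

## 1. Introduction

Institutions that cannot pool their records can still fit local models and average the predictions. This asks for trust in two directions. The central processor must trust the answers it receives, and each institution must trust that its answers do not expose its records. We study how much accuracy remains in kernel regression when neither kind of trust is available.

Suppose that there are $m$ local processors. Processor $j$ stores $n_j\ge1$ labeled examples and $t_j-n_j\ge0$ unlabeled inputs, and $N=\sum_jn_j$. Chang et al. (2017) merge these into a set $D_j^*$ of size $t_j$, with response $y^*=(t_j/n_j)y$ for a labeled example and $y^*=0$ for an unlabeled one. Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a kernel $K$, let $K_x=K(\cdot,x)$, and let $\lambda>0$. Kernel ridge regression (KRR) on $D_j^*$ solves

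$$\lambda f+\frac1{t_j}\sum_{(x,y^*)\in D_j^*}(f(x)-y^*)K_x=0,\tag{1}$$

and DSKRR is a weighted average of the $m$ solutions. For equal sizes $n_j=n$, $t_j=t$ and for $r+s\ge1/2$, the main result of that paper gives the rate $N^{-2r/(2r+s)}$ provided

$$m\le N^{\frac{2r+2s-1}{2r+s}}\qquad\text{and}\qquad t\ge N^{\frac{s+1}{2r+s}}.\tag{2}$$

Two difficulties remain. One faulty processor can move the average arbitrarily far. Also, the solution of (1) is a deterministic linear function of the labels, so it is not differentially private. We address these by modifying the local and central steps.

**Local step.** Let $\pi_B$ be the projection of $\mathbb R$ onto $[-B,B]$, and suppose $|y|\le M$ and $K(x,x)\le\kappa^2$. Processor $j$ has a privacy budget $\varepsilon_j\in(0,1]\cup\{\infty\}$ and draws an independent centered Gaussian process $G_j$ with covariance $K$. Its output is $F_j=\pi_{B_j}(f_j)$, where

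$$\lambda f_j+\frac1{t_j}\sum_{(x,y^*)\in D_j^*}\big(\pi_{B_j}(f_j(x))-y^*\big)K_x=\sigma_jG_j.\tag{3}$$

For finite $\varepsilon_j$ we take $B_j=4Mt_j/n_j$ and $\sigma_j=15M\kappa/(n_j\varepsilon_j)$. For $\varepsilon_j=\infty$ we take $B_j=\infty$ and $\sigma_j=0$, so that (3) is (1). The solution exists and is unique, since (3) says that $f_j-\sigma_jG_j/\lambda$ minimizes a strongly convex functional on $\mathcal H_K$.

**Central step.** Fix weights $w_j>0$ with sum one, write $w(S)=\sum_{j\in S}w_j$, and fix $0\le\eta\le1/4$. The processors answer according to measurable functions $\tilde F_j$, with $\tilde F_j=F_j$ on an unknown set $H$ of weight $w(H)\ge1-\eta$. The set $H$ and the remaining functions are arbitrary. They may depend on the distribution, on all local data and on all $F_j$.

The central processor holds an independent sample $U$ of unlabeled inputs, for example a batch of query points. Let $\|\cdot\|_U$ be the empirical $L^2$ norm on $U$, and put

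$$\mathcal F=\{S:w(S)\ge1-2\eta\},\qquad \tilde F_S=\pi_M\Big(\frac1{w(S)}\sum_{j\in S}w_j\tilde F_j\Big).$$

The estimator is

$$\hat f=\tilde F_{\hat J},\qquad \hat J\in\operatorname*{arg\,min}_{J:\,w(J)\ge1-\eta}\ \max_{S\in\mathcal F,\,S\subseteq J}\|\tilde F_S-\tilde F_J\|_U.\tag{4}$$

Each processor still returns one real number per query. When $\eta=0$, all $\varepsilon_j=\infty$ and $w_j\propto t_j$, this is DSKRR clipped to $[-M,M]$.

Our analysis splits each local output into the regression function, a centered noise and a remainder. The remainder is as small as the global optimal error, even when the clipping in (3) is active. The noise may have a large norm, but its size in any one direction does not involve the effective dimension. Under the selection rule (4), the cost of corruption depends only on this directional size.

## 2. Theoretical Assessments

Labeled examples are drawn from a probability measure $\rho$ on $\mathcal X\times[-M,M]$ and unlabeled inputs from its marginal $\rho_X$, all independently. The kernel is measurable and bounded, and $\mathcal H_K$ is separable. This includes Mercer kernels on compact metric spaces. Let $f_\rho$ be the regression function, $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$, and $L_Kf=\int f(x)K_x\,d\rho_X$. We assume

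$$f_\rho=L_K^rh_\rho,\qquad\|h_\rho\|_\rho\le R,\qquad0<r\le1.\tag{5}$$

The effective dimension is $\mathcal N(\lambda)=\mathrm{Tr}((L_K+\lambda I)^{-1}L_K)$. Our only requirement on the local samples concerns the number of inputs:

$$t_j\ge3,\qquad\lambda t_j\ge150\kappa^2\Big(\log^2t_j+\frac{\sqrt{\log t_j}}{\varepsilon_j}\Big),\qquad j=1,\dots,m,\tag{6}$$

where $1/\infty=0$. Put $\ell=\log(e/\eta)$ if $\eta>0$ and $\ell=1$ if $\eta=0$. Constants $C$ depend only on $M,\kappa,R,r$ and, where it appears, the constant $C_0$ below.

We begin with the unmodified local estimators (1).

**Theorem 1** *Assume (5) and (6), with all $\varepsilon_j=\infty$. Put $\mathcal V_j=1/n_j$, $\mathcal V=\max_j\mathcal V_j$ and $n=\min_jn_j$. For every corruption of weight at most $\eta$,*

$$E\|\hat f-f_\rho\|_\rho^2\le C\Big[\lambda^{2r}+\mathcal N(\lambda)\sum_{j=1}^mw_j^2\mathcal V_j+\min\Big\{\eta\mathcal V,\ \eta^2\ell\,\mathcal V+\frac{\eta^2\ell^2}{\lambda n^2}\Big\}+\frac{\log|\mathcal F|}{|U|}\Big].\tag{7}$$

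If the corrupted processors may also adapt their answers to $U$, the proof gives the same bound for $E\|\hat f-f_\rho\|_U^2$, the error on the batch of queries.

For explicit rates we use the capacity condition

$$\mathcal N(\lambda)\le C_0\lambda^{-s}\quad\text{for all }\lambda>0,\qquad0<s\le1.\tag{8}$$

By the *balanced case* we mean $n_j=n$, $t_j=t$, $\varepsilon_j=\varepsilon$, $w_j=1/m$ and $\eta=k/m$, for an integer $0\le k\le m/4$.

**Corollary 2** *In the balanced case with $\varepsilon=\infty$, assume (5) and (8). For the value of $\lambda$ specified in each part, assume (6) and $|U|\ge k\ell\lambda^{-2r}$.*

*(i) If $\lambda=N^{-1/(2r+s)}$, then*

$$E\|\hat f-f_\rho\|_\rho^2\le C\Big[N^{-\frac{2r}{2r+s}}+\frac kN\Big].\tag{9}$$

*(ii) If $r>1/2$ and $\lambda=\max\{N^{-1/(2r+s)},(k\ell/N)^{2/(2r+1)}\}$, then*

$$E\|\hat f-f_\rho\|_\rho^2\le C\Big[N^{-\frac{2r}{2r+s}}+\frac{k^2\ell}{mN}+\Big(\frac{k\ell}N\Big)^{\frac{4r}{2r+1}}\Big].\tag{10}$$

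The adversary controls $kn$ labels, yet its cost in (9) is only $k/N$. In particular, when $m\le N^{s/(2r+s)}$, a quarter of the processors can be corrupted with no loss in the rate.

We next turn to privacy. Two local data sets are *neighbors* if they differ by the replacement of one labeled example or of one unlabeled input. A randomized output is *$\varepsilon$-private* if its laws under any two neighbors have Rényi divergence $D_\alpha\le\alpha\varepsilon^2$ for all $\alpha>1$. This is $\varepsilon^2$-zero-concentrated differential privacy. It implies $(\varepsilon^2+2\varepsilon\sqrt{\log(1/\delta)},\delta)$-differential privacy for every $\delta\in(0,1)$ (Bun and Steinke, 2016).

**Theorem 3** *Assume (6). For every $j$ with $\varepsilon_j\le1$, the entire function $F_j$ is $\varepsilon_j$-private. If (5) also holds, then (7) holds with*

$$\mathcal V_j=\frac1{n_j}+\frac1{\lambda n_j^2\varepsilon_j^2}.$$

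The privacy guarantee needs no distributional assumption and covers any number of queries.

**Corollary 4** *In the balanced case with $0<\varepsilon\le1$, let*

$$\lambda=\max\Big\{N^{-\frac1{2r+s}},\ \Big(\frac m{N^2\varepsilon^2}\Big)^{\frac1{2r+s+1}},\ \Big(\frac{k\ell}{N\varepsilon}\Big)^{\frac2{2r+1}}\Big\}.$$

*If (5), (6) and (8) hold and $|U|\ge k\ell\lambda^{-2r}$, then*

$$E\|\hat f-f_\rho\|_\rho^2\le C\Big[N^{-\frac{2r}{2r+s}}+\Big(\frac m{N^2\varepsilon^2}\Big)^{\frac{2r}{2r+s+1}}+\frac{k^2\ell}{mN}+\Big(\frac{k\ell}{N\varepsilon}\Big)^{\frac{4r}{2r+1}}\Big].\tag{11}$$

Our last result gives lower bounds. In a *one-round protocol*, each processor sends an independently randomized message of any length, and the central processor applies any estimator. Without a privacy constraint, the message may be the raw data.

**Theorem 5** *Let $0<r,s\le1$ and $\beta=\min\{1,2r+s\}$. There are a kernel with $\kappa=1$ and a constant $c>0$, depending only on $r$ and $s$, with the following property. Consider any one-round protocol in the balanced case, with any amount of unlabeled data. Let $\mathfrak R$ be the supremum of its mean squared $L^2_{\rho_X}$ error over all corruptions of at most $k$ messages and all $\rho$ satisfying (5) and (8) with $M=R=C_0=1$. Then*

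$$\mathfrak R\ge c\Big[N^{-\frac{2r}{2r+s}}+\frac{k^2}{mN}+\Big(\frac kN\Big)^{\max\{1,\frac{4r}{2r+1}\}}\Big].\tag{12}$$

*If each message is $\varepsilon$-private with $\varepsilon\le1$, then also*

$$\mathfrak R\ge c\min\Big\{1,\ \Big(\frac m{N^2\varepsilon^2}\Big)^{\frac{2r}{2r+s+\beta}}+\Big(\frac k{N\varepsilon}\Big)^{\frac{4r}{2r+\beta}}\Big\}.\tag{13}$$

*Both bounds hold even if $\rho_X$ is known.*

Thus (9) is minimax for $r\le1/2$, and (10) is minimax up to the factors $\ell$. So is (11) when $2r+s\ge1$, once capped by the trivial bound $4M^2$. Without privacy, the largest $k\le m/4$ compatible with the rate $N^{-2r/(2r+s)}$ is governed by

$$k\asymp N^{\frac s{2r+s}}\quad(r\le\tfrac12),\qquad k\asymp\min\Big\{\sqrt m\,N^{\frac s{4r+2s}},\ N^{\frac{2r+2s-1}{4r+2s}}\Big\}\quad(r>\tfrac12),$$

the second up to a logarithm.

Privacy and corruption also interact. For $r\ge1/2$, privacy replaces $k/N$ by $k/(N\varepsilon)$. For $r<1/2$ and $2r+s\ge1$, it also lowers the exponent of this term from $1$ to $4r/(2r+1)$, even when $\varepsilon=1$.

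## 3. Related Work and Discussion

Work on distributed KRR after Chang et al. (2017) has largely concerned the admissible number of processors. Lin and Cevher (2020) reached $m$ of order nearly $N^{(2r+s-1)/(2r+s)}$ without unlabeled data. Sun and Wu (2021) obtained capacity-independent rates for targets outside $\mathcal H_K$. Li et al. (2019) combined unlabeled data with random features, keeping the first restriction in (2) and the condition $r+s\ge1/2$. All these results assume honest processors and give no formal privacy.

For $k=0$ and large $N$, the second condition in (2) implies (6), because it gives $\lambda t\ge t^{s/(1+s)}$. Proposition 8 below also bounds the error of the unclipped average. The rates in Corollaries 2 and 4 of Chang et al. (2017) are therefore a special case of our analysis. Our main contribution is the dependence on $k$, alone and jointly with $\varepsilon$.

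Corrupted batches have mostly been studied in finite-dimensional problems. The term $k^2/(mN)=\eta^2/n$ is the squared form of the error found by Qiao and Valiant (2018) for discrete distributions and by Yin et al. (2018) for parametric learning. Zhao and Wan (2024) treat nonparametric regression with individually poisoned examples, and Zhang et al. (2022) give a Byzantine-tolerant rule for federated Gaussian process prediction. We know of no earlier minimax result for corrupted processors under (5) and (8).

On the privacy side, Cai et al. (2024) determine federated rates, up to logarithms, for Besov classes with a uniform design. Lee et al. (2025) prove upper and lower bounds for private kernel learning with one trusted data holder and a risk minimizer in $\mathcal H_K$. The case $m=1$, $r\ge1/2$ of Corollary 4 overlaps with their setting. Neither paper allows corruption. That local privacy amplifies corruption was shown for discrete problems by Cheu et al. (2021) and Chhor and Sentenac (2023), and Ng et al. (2026) study federated privacy with contaminated batches, including Gaussian mean estimation. Corollary 4 and Theorem 5 quantify this effect for kernel regression with an unknown design, including targets outside $\mathcal H_K$.

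Several tools are borrowed.

- Rule (4) follows the resilience principle of Steinhardt et al. (2018). Truncation followed by contraction is used in robust mean estimation by Lugosi and Mendelson (2021).
- Equation (3) is objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012), with Gaussian process noise as in Hall et al. (2013). A Rényi analysis of objective perturbation appears in Redberg et al. (2023).
- Lemma 9 is an optimistic bound in the spirit of Srebro et al. (2010), proved by the margin argument of McAllester (2003).
- The lower bounds combine Assouad's method with the total variation argument for contamination (see Chen et al., 2018).

The results have limits. We do not close the logarithmic gaps, nor the gap between (11) and (13) when $2r+s<1$. A direct search in (4) takes time exponential in $k$. The tuning uses $r$, $s$ and $k$. We bound only the $L^2$ error, since clipped or perturbed outputs need not lie in $\mathcal H_K$.

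## 4. Error Decomposition

Suppose that the uncorrupted outputs can be written as

$$F_j=f_\rho+\zeta_j+\mathcal R_j,$$

where the $\zeta_j$ are independent, centered, square integrable random elements of a separable subspace of $L^2_{\rho_X}$. Define

$$\Gamma=\max_{S:\,w(S)\le2\eta}\Big\|\sum_{j\in S}w_j\zeta_j\Big\|_\rho.$$

The first proposition is proved at the end of this section.

**Proposition 6** *The estimator (4) satisfies*

$$E\|\hat f-f_\rho\|_\rho^2\le432\Big[\sum_jw_jE\|\mathcal R_j\|_\rho^2+\sum_jw_j^2E\|\zeta_j\|_\rho^2+E\Gamma^2\Big]+80M^2\frac{\log|\mathcal F|}{|U|}.\tag{14}$$

We call the four terms the local error, sample error, corruption error and selection error. The corruption error involves no corrupted function. It measures only the effect of deleting uncorrupted outputs, and it reduces to one-dimensional tails.

**Proposition 7** *For $T\ge0$, let $\tau(T)=\max_j\sup_{\|\phi\|_\rho\le1}E(\langle\zeta_j,\phi\rangle_\rho-T)_+$. Then*

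$$E\Gamma^2\le2\big(2\eta T+\tau(T)\big)^2+32\sum_jw_j^2E\|\zeta_j\|_\rho^2.$$

**Proof** Put $Y_j(\phi)=w_j(\langle\zeta_j,\phi\rangle_\rho-T)_+$. Since $u\le T+(u-T)_+$ for all real $u$,

$$\Gamma\le2\eta T+\sup_{\|\phi\|_\rho\le1}\sum_jY_j(\phi)\le2\eta T+\tau(T)+\sup_{\|\phi\|_\rho\le1}\Big|\sum_j\big(Y_j(\phi)-EY_j(\phi)\big)\Big|.$$

By symmetrization, the second moment of the last supremum is at most $4E\sup_\phi|\sum_j\epsilon_jY_j(\phi)|^2$, where the $\epsilon_j$ are independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that

$$E\sup_{a\in\mathcal A}\Big|\sum_j\epsilon_j\varphi_j(a_j)\Big|^2\le4E\sup_{a\in\mathcal A}\Big|\sum_j\epsilon_ja_j\Big|^2$$

for bounded $\mathcal A\subset\mathbb R^m$ and $1$-Lipschitz maps $\varphi_j$ vanishing at zero. Apply it with $\varphi_j(u)=(u-w_jT)_+$ and $a_j=w_j\langle\zeta_j,\phi\rangle_\rho$. The second moment is then at most $16E\|\sum_j\epsilon_jw_j\zeta_j\|_\rho^2=16\sum_jw_j^2E\|\zeta_j\|_\rho^2$. ■

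The next proposition, proved in Section 5, supplies the splitting. It is the main step of the analysis.

**Proposition 8** *Assume (5), (6) and $\lambda\le1$, and let $\mathcal V_j=n_j^{-1}+(\lambda n_j^2\varepsilon_j^2)^{-1}$. There is a splitting as above with*

$$E\|\mathcal R_j\|_\rho^2\le C\lambda^{2r},\qquad E\|\zeta_j\|_\rho^2\le C\mathcal V_j\mathcal N(\lambda).\tag{15}$$

*Moreover, for all $\|\phi\|_\rho\le1$ and $z>0$,*

$$E\langle\zeta_j,\phi\rangle_\rho^2\le C\mathcal V_j,\qquad\Pr\Big\{|\langle\zeta_j,\phi\rangle_\rho|>C\Big(\sqrt{\mathcal V_jz}+\frac z{n_j\sqrt\lambda}\Big)\Big\}\le2e^{-z}.\tag{16}$$

**Proof of Proposition 6** Define $F_S$ like $\tilde F_S$, using the uncorrupted outputs. Let $\Delta_U$ and $\Delta_\rho$ be the maxima over $S\in\mathcal F$ of $\|F_S-f_\rho\|_U$ and $\|F_S-f_\rho\|_\rho$.

The objective in (4) is at most $2\Delta_U$ at $J=H$, and hence at $\hat J$. The set $S=\hat J\cap H$ belongs to $\mathcal F$ and satisfies $\tilde F_S=F_S$. Therefore

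$$\|\hat f-f_\rho\|_U\le3\Delta_U,$$

whatever the corrupted processors answer.

By convexity, a random variable $Z\in[0,1]$ satisfies

$$Ee^Z\le e^{2EZ},\qquad Ee^{-Z}\le e^{-EZ/2}.\tag{17}$$

Let $\{g_S\}_{S\in\mathcal F}$ be functions bounded by $2M$ and independent of $U$. Apply (17) to $g_S^2/(4M^2)$, use Jensen's inequality, and bound a maximum of exponentials by their sum. This shows that both

$$E\max_S\big(\|g_S\|_U^2-2\|g_S\|_\rho^2\big)\qquad\text{and}\qquad E\max_S\big(\tfrac12\|g_S\|_\rho^2-\|g_S\|_U^2\big)$$

are at most $4M^2\log|\mathcal F|/|U|$. We use the first bound for $F_S-f_\rho$ and the second for $\tilde F_S-f_\rho$, and obtain

$$E\|\hat f-f_\rho\|_\rho^2\le36E\Delta_\rho^2+80M^2\log|\mathcal F|/|U|.$$

Finally, $\pi_M$ does not increase the distance to $f_\rho$. Each $S\in\mathcal F$ has weight at least $1/2$, and its complement has weight at most $2\eta$. Hence

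$$\Delta_\rho\le2\Big(\sum_jw_j\|\mathcal R_j\|_\rho+\Big\|\sum_jw_j\zeta_j\Big\|_\rho+\Gamma\Big).$$

Squaring and using convexity and independence gives (14). ■

## 5. Proofs

Until the end of the proof of Proposition 8 we fix one processor and omit $j$. List its inputs in uniformly random order as $X=(x_1,\dots,x_t)$. Then $X$ is an i.i.d. sample, and the set $\mathcal I$ of labeled indices is a uniform $n$-subset independent of $X$. Write $Pg=\int g\,d\rho_X$ and $P_tg=t^{-1}\sum_ig(x_i)$. For $a\in\mathcal H_K$, define

$$Aa=\lambda a+\frac1t\sum_ia(x_i)K_{x_i},\qquad\|a\|_A^2=\langle a,Aa\rangle_K=P_ta^2+\lambda\|a\|_K^2.$$

Let $W(a)=\sum_l\gamma_l\langle a,e_l\rangle_K$, where $(e_l)$ is an orthonormal basis of $\mathcal H_K$ and the $\gamma_l$ are independent standard Gaussians. We realize $G(x)=W(K_x)$. Identities involving $W$ hold almost surely at each fixed $x$, and hence $\rho_X$-almost everywhere by Fubini's theorem.

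We need two lemmas. The first compares population and empirical means of the truncated square $\psi_b(u)=\min\{u^2,b^2\}$.

**Lemma 9** *Under (6), there is an event $\mathcal E$ depending only on $X$, of probability at least $1-t^{-8}$, on which*

$$P\psi_b(g)\le86\big(P_t\psi_b(g)+\lambda\|g\|_K^2\big)\qquad\text{for all }g\in\mathcal H_K,\ b\in(0,\infty].\tag{18}$$

*In particular, on $\mathcal E$ we have $\|g\|_\rho^2\le86\|g\|_A^2$ and $L_K+\lambda I\preceq87A$.*

**Proof** By scaling $g$ and $b$, assume $\kappa\|g\|_K=1$, so that $|g|\le1$. Call $\delta\in\{1,\frac12,\frac14,\dots\}$ a *level* if $\delta\ge t^{-1/2}$. There are at most $2\log t\le t$ levels.

Fix a level and put $\nu^2=\delta^2/(2\kappa^2\log t)$. Let $\Pi_g$ be the law of $\Phi=g+\nu G$, regarded as a measure on coefficient sequences. Then

$$\mathrm{KL}(\Pi_g\|\Pi_0)=\frac{\|g\|_K^2}{2\nu^2}=\frac{\log t}{\delta^2}.$$

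Let $\chi_\Phi=\mathbf 1\{|\Phi|>2\delta\}$. By (17) and Markov's inequality, with probability at least $1-t^{-9}$,

$$\int\exp\{t(P\chi_\Phi/2-P_t\chi_\Phi)\}\,d\Pi_0\le t^9.$$

On this event, the change of measure inequality $\int Y\,d\Pi_g\le\mathrm{KL}(\Pi_g\|\Pi_0)+\log\int e^Yd\Pi_0$ gives, for all normalized $g$ simultaneously,

$$\int(P\chi_\Phi/2-P_t\chi_\Phi)\,d\Pi_g\le(\delta^{-2}+9)\frac{\log t}t.$$

Symmetry and the Gaussian tail bound give, at every $x$,

$$\tfrac12\mathbf 1\{|g(x)|>2\delta\}\le\int\chi_\Phi(x)\,d\Pi_g\le\mathbf 1\{|g(x)|>\delta\}+\frac2t.$$

Consequently,

$$P\{|g|>2\delta\}\le4P_t\{|g|>\delta\}+\frac{48\log t}{t\delta^2}.\tag{19}$$

Let $\mathcal E$ be the intersection of these events over all levels. For $0\le u\le1$, with sums over levels,

$$\psi_b(u)\le\frac{16}t+16\sum_{\delta\le b}\delta^2\mathbf 1\{u>2\delta\},\qquad\sum_{\delta\le b}\delta^2\mathbf 1\{u>\delta\}\le\frac43\psi_b(u).$$

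For the first inequality, take the largest level with $2\delta<\min\{u,b\}$. If none exists, then $\psi_b(u)\le16/t$. The second inequality is a geometric sum. Combining these with (19) gives

$$P\psi_b(g)\le86P_t\psi_b(g)+1552\,t^{-1}\log^2t,$$

and (18) follows from (6). ■

The second lemma concerns the linear functional

$$\xi(a)=\frac1n\sum_{i\in\mathcal I}y_ia(x_i)-P_t(f_\rho a)+\sigma W(a).$$

**Lemma 10** *Let $V=M^2/n+\sigma^2/\lambda$ and $\Lambda=M\kappa/(n\sqrt\lambda)$. Conditionally on $X$, for each $a\in\mathcal H_K$ the variable $\xi(a)$ is centered, has variance at most $V\|a\|_A^2$, and satisfies*

$$\Pr\big\{|\xi(a)|>\|a\|_A(\sqrt{2Vz}+\Lambda z)\,\big|\,X\big\}\le2e^{-z},\qquad z>0.$$

**Proof** Assume $\|a\|_A=1$. The first sum in $\xi(a)$ has conditional mean $P_t(f_\rho a)$. For real $u$, put $m_i=\int e^{uya(x_i)/n}d\rho(y|x_i)$. Maclaurin's inequality gives

$$E_{\mathcal I}\prod_{i\in\mathcal I}m_i\le\Big(\frac1t\sum_im_i\Big)^n.$$

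So the moment generating function of that sum is dominated by that of an average of $n$ independent copies of $ya(x_i)$, with $i$ uniform and $y\sim\rho(\cdot|x_i)$. Each copy has mean $P_t(f_\rho a)$, second moment at most $M^2$, and modulus at most $M\kappa/\sqrt\lambda$. Bernstein's moment generating function bound and the independence of $W$ give

$$\log E[e^{u\xi(a)}\mid X]\le\frac{Vu^2}{2(1-\Lambda|u|)},\qquad|u|<1/\Lambda.$$

This implies the variance and tail bounds (Boucheron et al., 2013, Section 2.4 and Theorem 2.10). ■

**Proof of Proposition 8** Define

$$\zeta^0(x)=\xi(A^{-1}K_x),\qquad\zeta=\mathbf 1_{\mathcal E}\,\zeta^0,\qquad\mathcal R=F-f_\rho-\zeta.$$

*Step 1: the noise.* Since $\mathcal E$ depends only on $X$, the element $\zeta$ is centered. On $\mathcal E$,

$$\int\|A^{-1}K_x\|_A^2\,d\rho_X=\mathrm{Tr}(A^{-1}L_K)\le87\mathcal N(\lambda).$$

As $V\le C\mathcal V_j$, Lemma 10 gives the second bound in (15).

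For $\|\phi\|_\rho\le1$ we have $\langle\zeta^0,\phi\rangle_\rho=\xi(a)$ with $a=A^{-1}L_K\phi$. On $\mathcal E$,

$$\|a\|_A^2=\langle a,\phi\rangle_\rho\le\|a\|_\rho\le\sqrt{86}\,\|a\|_A.$$

Thus $\|a\|_A^2\le86$, and Lemma 10 gives (16).

*Step 2: the noise stays below the clipping level.* Put $\bar M=Mt/n$ and $\vartheta=\kappa^2/(\lambda t)$. We always have $\|A^{-1}K_x\|_A^2\le\kappa^2/\lambda$. By (6),

$$\frac{\kappa^2V}\lambda\le\bar M^2\Big(\vartheta+\frac{225\vartheta^2}{\varepsilon^2}\Big)\le\frac{\bar M^2}{60\log t},\qquad\frac{\kappa\Lambda}{\sqrt\lambda}=\bar M\vartheta\le\frac{\bar M}{150\log t}.$$

Lemma 10 with $z=10u\log t$ therefore gives, for every $x$,

$$\Pr\{|\zeta^0(x)|>u\bar M\mid X\}\le2t^{-10u},\qquad u\ge1.\tag{20}$$

Let $\Omega$ be the event that $\mathcal E$ holds and $|\zeta^0(x_i)|\le\bar M$ for $1\le i\le t$.

*Step 3: an equation for the remainder.* By the linearity of $\xi$,

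$$\lambda\zeta^0+\frac1t\sum_i\zeta^0(x_i)K_{x_i}=\frac1t\sum_i(y_i^*-f_\rho(x_i))K_{x_i}+\sigma G.$$

Let $f$ solve (3), and put $v=f-\zeta^0$ and $g=v-f_\rho$. Subtracting the last identity from (3) yields

$$\lambda v+\frac1t\sum_i\big(F(x_i)-\zeta^0(x_i)-f_\rho(x_i)\big)K_{x_i}=0.$$

In particular $v\in\mathcal H_K$. Put $b=B/2$ and $\psi=\psi_b$. Wherever $|\zeta^0|\le\bar M$, we have $|\zeta^0+f_\rho|\le b$. At such points $F=\pi_B(\zeta^0+f_\rho+g)$ satisfies

$$F-\zeta^0-f_\rho=\omega g,\qquad\min\{1,b/|g|\}\le\omega\le1,\qquad|\omega g|\le3b,\tag{21}$$

for a function $\omega$, with $\omega=1$ where $g=0$. Hence on $\Omega$,

$$\lambda v+\frac1t\sum_i\omega(x_i)\big(v(x_i)-f_\rho(x_i)\big)K_{x_i}=0.\tag{22}$$

We claim that

$$E[\mathbf 1_\Omega P\psi(g)]\le C\lambda^{2r}.\tag{23}$$

*Step 4: proof of (23) for $r\le1/2$.* Let $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$ and $\mathcal D=P_t(f_\lambda-f_\rho)^2+\lambda\|f_\lambda\|_K^2$. By (5) and the spectral theorem,

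$$E\mathcal D=\|f_\lambda-f_\rho\|_\rho^2+\lambda\|f_\lambda\|_K^2=\lambda\langle(L_K+\lambda I)^{-1}f_\rho,f_\rho\rangle_\rho\le R^2\lambda^{2r}.$$

With the values $\omega(x_i)$ held fixed, (22) says that $v$ minimizes $P_t[\omega(a-f_\rho)^2]+\lambda\|a\|_K^2$ over $a\in\mathcal H_K$. By (21), $\omega g^2\ge\psi(g)$ and $\omega\le1$ at the sample points. Comparison with $a=f_\lambda$ gives

$$P_t\psi(g)+\lambda\|v\|_K^2\le\mathcal D.$$

Since $\psi(u+u')\le2\psi(u)+2u'^2$, it follows that $P_t\psi(v-f_\lambda)+\lambda\|v-f_\lambda\|_K^2\le4\mathcal D$. Applying (18) to $v-f_\lambda$, we find on $\Omega$ that

$$P\psi(g)\le2P\psi(v-f_\lambda)+2\|f_\lambda-f_\rho\|_\rho^2\le688\mathcal D+2R^2\lambda^{2r}.$$

Taking expectations proves (23).

*Step 5: proof of (23) for $r>1/2$.* Now $f_\rho$ has a version in $\mathcal H_K$ with

$$\|f_\rho\|_K\le\kappa^{2r-1}R,\qquad\|(L_K+\lambda I)^{-1/2}f_\rho\|_K\le R\lambda^{r-1}.$$

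The inner product of (22) with $g$ gives

$$\lambda\|g\|_K^2+P_t(\omega g^2)=-\lambda\langle f_\rho,g\rangle_K.$$

Thus $\|g\|_K\le\|f_\rho\|_K$ and $|g|\le\kappa^{2r}R$. Since $b\ge2M$, (21) yields $\omega(x_i)\ge\omega_0:=\min\{1,2M/(\kappa^{2r}R)\}$. Therefore, on $\Omega$,

$$\omega_0\|g\|_A^2\le R\lambda^r\|(L_K+\lambda I)^{1/2}g\|_K\le\sqrt{87}\,R\lambda^r\|g\|_A.$$

Hence $P\psi(g)\le86\|g\|_A^2\le C\lambda^{2r}$, which proves (23).

*Step 6: conclusion.* Draw $x_0\sim\rho_X$ independently, and let $\Omega_0=\Omega\cap\{|\zeta^0(x_0)|\le\bar M\}$. On $\Omega_0$, (21) gives $\mathcal R(x_0)^2\le9\psi(g(x_0))$. By (23), this event contributes at most $C\lambda^{2r}$ to $E\mathcal R(x_0)^2=E\|\mathcal R\|_\rho^2$.

By Lemma 9 and (20),

$$\Pr(\Omega_0^c)\le t^{-8}+2(t+1)t^{-10}\le2t^{-8}.$$

We also always have $|\mathcal R|\le|\zeta^0|+5Mt$. For finite $B$ this follows from $|F|\le4\bar M$. For $B=\infty$, the function $v$ is KRR on noise-free responses, so $|v|\le\kappa M/\sqrt\lambda\le M\sqrt t$, and $\mathcal R=\mathbf 1_{\mathcal E^c}\zeta^0+v-f_\rho$.

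By (20), $E\mathcal R(x_0)^4\le Ct^4$. The Cauchy–Schwarz inequality bounds the contribution of $\Omega_0^c$ by $Ct^{-2}\le C\lambda^2\le C\lambda^{2r}$. ■

**Proof of Theorem 1** We prove (7) for arbitrary budgets, with $\mathcal V_j$ as in Proposition 8. For $\lambda>1$ the bound is trivial, because $|\hat f-f_\rho|\le2M$. Let $\lambda\le1$. If $\eta=0$, then $\Gamma=0$, and (14) and (15) suffice. If $\eta>0$, Propositions 6–8 reduce the claim to bounding $(2\eta T+\tau(T))^2$ by each term of the minimum in (7), for a suitable $T$.

First, $(u-T)_+\le u^2/(4T)$ and (16) give $\tau(T)\le C\mathcal V/T$. The choice $T=\sqrt{\mathcal V/\eta}$ yields the bound $C\eta\mathcal V$.

Second, let $T(z)=C(\sqrt{\mathcal Vz}+z/(n\sqrt\lambda))$, with the constant from (16). This function is increasing and concave with $T(0)=0$, so

$$\tau(T(\ell))\le\int_\ell^\infty2e^{-z}T'(z)\,dz\le2e^{-\ell}\,\frac{T(\ell)}\ell\le\eta T(\ell).$$

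The choice $T=T(\ell)$ yields the bound $C(\eta^2\ell\mathcal V+\eta^2\ell^2/(\lambda n^2))$. ■

**Proof of Corollary 2** For $k\ge1$ we have $|\mathcal F|=\sum_{i\le2k}\binom mi\le(em/(2k))^{2k}$, and for $k=0$ we have $|\mathcal F|=1$. So the last term of (7) is at most $2\lambda^{2r}$. The second term is at most $C_0\lambda^{-s}/N\le C_0\lambda^{2r}$. Part (i) follows from $\eta\mathcal V=k/N$. Part (ii) follows from $\eta^2\ell\mathcal V=k^2\ell/(mN)$ and $\eta^2\ell^2/(\lambda n^2)=(k\ell/N)^2/\lambda\le\lambda^{2r}$. ■

**Proof of Theorem 3** The error bound was proved with Theorem 1. For privacy, omit $j$ and fix two neighbors whose differing records have inputs $x$ and $x'$. Let $\mathcal H_0$ be the finite-dimensional span of the kernel sections at all inputs of both data sets. Write $G=G^0+G^1$, where $G^0$ is a standard Gaussian vector in $\mathcal H_0$, and $G^1$ is independent of $G^0$ and vanishes at these inputs. The solution of (3) is $f^0+\sigma G^1/\lambda$, where $f^0\in\mathcal H_0$ solves $\Psi(f^0)=\sigma G^0$ and

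$$\Psi(h)=\lambda h+\frac1t\sum_i\big(\pi_B(h(x_i))-y_i^*\big)K_{x_i}.$$

By data processing, it suffices to prove the privacy of $f^0$.

The map $\Psi$ is piecewise affine and strongly monotone, so it is a bi-Lipschitz bijection of $\mathcal H_0$. The density of $f^0$ is therefore

$$(2\pi\sigma^2)^{-\dim\mathcal H_0/2}\exp\{-\|\Psi(h)\|_K^2/(2\sigma^2)\}\det\nabla\Psi(h),$$

which is positive almost everywhere. Let $\tilde\Psi$ be the map for the neighbor. Then $\tilde\Psi(h)-\Psi(h)$ is a linear combination of $K_x$ and $K_{x'}$ whose coefficients have modulus at most $5M/n=\sigma\varepsilon/(3\kappa)$. Each of the two Jacobians is a common operator $\succeq\lambda I$ plus a positive operator of rank at most one and norm at most $\kappa^2/t$. Their log determinants thus differ by at most $\kappa^2/(\lambda t)\le\varepsilon/150$.

It follows that the log likelihood ratio $Z$, evaluated at $f^0$, satisfies

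$$|Z|\le\frac\varepsilon{3\kappa}\big(|G(x)|+|G(x')|\big)+\frac{2\varepsilon^2}9+\frac\varepsilon{150}\le\frac\varepsilon3\Big(\frac{|G(x)|}\kappa+\frac{|G(x')|}\kappa+1\Big).$$

The variables $G(x)/\kappa$ and $G(x')/\kappa$ are centered Gaussians of variance at most one. Convexity of $\cosh$ gives $E\cosh(uZ)\le e^{u^2\varepsilon^2/2}$. For $u\ge1$, Jensen's inequality gives $Ee^{-uZ}\ge(Ee^{-Z})^u=1$. Hence

$$Ee^{uZ}\le2e^{u^2\varepsilon^2/2}-1\le e^{u^2\varepsilon^2}.$$

This says that $D_\alpha\le(\alpha-1)\varepsilon^2$ for $\alpha\ge2$. For $1<\alpha<2$ we have $D_\alpha\le D_2\le\varepsilon^2$. ■

**Proof of Corollary 4** The selection error is bounded as in Corollary 2. By the choice of $\lambda$,

$$\frac{\mathcal N(\lambda)\mathcal V}m\le C_0\Big(\frac{\lambda^{-s}}N+\frac{m\lambda^{-s-1}}{N^2\varepsilon^2}\Big)\le2C_0\lambda^{2r}$$

and

$$\eta^2\ell\mathcal V+\frac{\eta^2\ell^2}{\lambda n^2}\le\frac{k^2\ell}{mN}+\frac2\lambda\Big(\frac{k\ell}{N\varepsilon}\Big)^2\le\frac{k^2\ell}{mN}+2\lambda^{2r}.$$

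Theorem 3 now gives (11). ■

**Proof of Theorem 5** Let $\mathcal X=\{0,1,2,\dots\}$. Let $K$ be diagonal, with $K(0,0)=0$ and $K(l,l)=l^{-(1-\beta)/s}$ for $l\ge1$. The marginals used below have finite support, so the examples also belong to the compact Mercer setting. For a protocol without privacy, set $\varepsilon=\infty$.

*Step 1: a family of distributions.* Let $\rho_X$ put mass $p$ on each of $d,\dots,2d-1$ and the remaining mass on $0$, where $y=0$. At $x=l\ne0$, let $y=\pm1$ with mean $\theta_l$, where $|\theta_l|\le1/2$. Write $f_\theta$ for the regression function. The law of the unlabeled data does not depend on $\theta$.

Let $q_\theta$ be the density of one processor's message with respect to a dominating measure. It is a finite mixture of fixed densities, with positive weights that are polynomial in $\theta$. By data processing, its Fisher information $I_l$ in the coordinate $\theta_l$ is at most $np/(1-\theta_l^2)\le4np/3$.

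For a private message we have a second bound. Let $q_i^\pm$ be the message density given that the $i$th labeled example is $(l,\pm1)$. Then

$$\frac{\partial q_\theta}{\partial\theta_l}=\frac p2\sum_{i=1}^n(q_i^+-q_i^-).$$

The densities $q_i^\pm$ and $q_\theta$ are mixtures, with common weights, over pairs of neighboring or identical data sets. Joint convexity gives $\chi^2(q_i^\pm\|q_\theta)\le e^{2\varepsilon^2}-1\le7\varepsilon^2$. Minkowski's inequality then gives $I_l\le7n^2p^2\varepsilon^2$.

Now restrict $\theta$ to $\{-a,a\}^d$ with $a\le1/2$, and let $\theta^{(l)}$ be $\theta$ with coordinate $l$ negated. Integrating $\|\partial_{\theta_l}\sqrt{q_\theta}\|_2=\sqrt{I_l}/2$ along this coordinate yields

$$\big\|\sqrt{q_\theta}-\sqrt{q_{\theta^{(l)}}}\big\|_2^2\le h^2:=7a^2p\min\{n,\,pn^2\varepsilon^2\}.\tag{24}$$

*Step 2: three sufficient conditions.* Suppose that the family satisfies (5) and (8) with $R=C_0=1$. We claim that $\mathfrak R\ge dpa^2/4$ under any one of the conditions

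$$\text{(a) }mh^2\le\tfrac14,\qquad\text{(b) }dh^2\le\tfrac18\eta^2,\qquad\text{(c) }ndpa\le\tfrac14\eta.$$

We use that the total variation distance satisfies $\mathrm{TV}(q,q')\le\|\sqrt q-\sqrt{q'}\|_2$, and that the square of the right side is subadditive over products.

Under (a), the joint laws of the uncorrupted messages at $\theta$ and $\theta^{(l)}$ are within total variation $1/2$. Under the uniform prior, every estimator therefore gets the sign of $\theta_l$ wrong with probability at least $1/4$. Each such error costs at least $pa^2$, and summing over $l$ proves the claim.

For (b) and (c), draw $\theta$ and $\theta'$ independently and uniformly. Under (b), apply the Efron–Stein inequality pointwise to $\theta\mapsto\sqrt{q_\theta}$ and use (24). This gives

$$E\big\|\sqrt{q_\theta}-\sqrt{q_{\theta'}}\big\|_2^2\le\frac12\sum_lE\big\|\sqrt{q_\theta}-\sqrt{q_{\theta^{(l)}}}\big\|_2^2\le\frac{\eta^2}{16}.$$

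Under (c), the laws of a processor's raw data at $\theta$ and $\theta'$ are within total variation $ndpa$. In both cases $E\,\mathrm{TV}(q_\theta,q_{\theta'})\le\eta/4$ for every processor.

Given $\theta$ and $\theta'$, couple the two messages of each processor maximally, independently across processors. The expected number of disagreements is at most $k/4$. Hence the event $\mathcal G$ that at most $k$ messages disagree has probability at least $3/4$.

Let $f'$ be the estimate computed from the $\theta'$ messages. When the truth is $\theta$, an adversary can draw $\theta'$ and the coupled messages, and substitute them whenever $\mathcal G$ occurs. So both $E\|f'-f_{\theta'}\|_\rho^2$ and $E[\mathbf 1_{\mathcal G}\|f'-f_\theta\|_\rho^2]$ are at most $\mathfrak R$. Since $\|f_\theta-f_{\theta'}\|_\rho^2$ has mean $2dpa^2$ and maximum $4dpa^2$,

$$4\mathfrak R\ge E\big[\mathbf 1_{\mathcal G}\|f_\theta-f_{\theta'}\|_\rho^2\big]\ge2dpa^2-\tfrac14\cdot4dpa^2=dpa^2.$$

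*Step 3: many atoms.* Put

$$\mu_*=\min\Big\{1,\ \max\Big\{N^{-\frac1{2r+s}},\ (mn^2\varepsilon^2)^{-\frac1{2r+s+\beta}},\ \Big(\frac{\eta^2}n\Big)^{\frac1{2r}},\ \Big(\frac\eta{n\varepsilon}\Big)^{\frac2{2r+\beta}}\Big\}\Big\}.$$

Let $d=\lceil\mu_*^{-s}\rceil$ and $\mu=d^{-1/s}$, so that $2^{-1/s}\mu_*\le\mu\le\mu_*$. Choose

$$p=\mu^\beta,\qquad a^2=c_1\mu^{2r+s-\beta},\qquad c_1=2^{-2/s}/56.$$

Since $s\le\beta\le2r+s$, we have $dp\le1$ and $a\le1/2$. Also $dpa^2=c_1\mu^{2r}$. The $d$ nonzero eigenvalues $pK(l,l)$ of $L_K$ lie in $[2^{-1/s}\mu,\mu]$. Hence

$$\mathcal N(\lambda)\le d(\mu/\lambda)^s=\lambda^{-s},\qquad\|h_\rho\|_\rho^2\le c_12^{2r/s}\le1.$$

Because $\mu$ is at most one of the four quantities in the inner maximum,

$$dh^2\le\tfrac18\mu^{2r}\min\{n,\mu^\beta n^2\varepsilon^2\}\le\tfrac18\max\{d/m,\eta^2\}.$$

So (a) or (b) holds, and $\mathfrak R\ge c\mu_*^{2r}$. This gives (13) and the first two terms of (12).

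*Step 4: one atom.* For $k\ge1$, take $d=1$ and

$$p=\Big(\frac\eta{2n}\Big)^{1/\max\{1,\,r+1/2\}},\qquad a=\tfrac12p^{(r-1/2)_+}.$$

The only nonzero eigenvalue is $p$. Thus $\mathcal N(\lambda)\le\lambda^{-s}$ and $\|h_\rho\|_\rho^2=a^2p^{1-2r}\le1$. Condition (c) holds with equality, so $\mathfrak R\ge p^{\max\{1,2r\}}/16$. Since $\eta/n=k/N$, this gives the last term of (12). ■
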